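\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{sectsty}
\sectionfont{\centering \Large \scshape}
\subsectionfont{\centering \large \scshape}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{\vspace{-3em}Efficient Public Good Provision through\\ Position Uncertainty and Installments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position uncertainty is known to sustain contributions to a linear public good when the rate of return $r$ is about 2 or more, although contributing is efficient whenever $r>1$. We close this gap by letting players pay in installments whose order is hidden from them. In the linear game with $N$ players who each pay at most $k$ times, there is a sharp threshold at $r=N(k+1)/(Nk+1)$. At or above it, full contribution is a sequential equilibrium of a finite game in which every player knows which of her moves is her last. Below it, nobody contributes in any Nash equilibrium of any finite game with voluntary and irreversible payments. We also find the threshold for equal-sized groups whose members move simultaneously. We then consider general continuous payoffs under which a contribution hurts the contributor and helps the others. There, finitely many installments reach every allocation in a strict version of the undercore, including Lindahl allocations under strictly convex preferences. When spillovers are reciprocal, we characterize the strictly individually rational allocations that some finite game can reach with certainty.
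\medskip
\begin{flushleft}\textbf{Keywords}: Social Dilemmas, Public Goods, Position Uncertainty, Gradualism, Groups, Lindahl Allocations.\end{flushleft}
\begin{flushleft}\textbf{JEL Codes}: C72, D82, H41\end{flushleft}
\end{abstract}

\newpage
\section{Introduction}

Self-interested players free-ride on public goods, and letting them contribute over a known, finite number of periods does not usually help. Whoever pays last gains by not paying, and cooperation unravels from there. Position uncertainty offers a way out: a player who does not know whether she is last may contribute in order to keep her successors contributing (Nishihara, 1997; Gallice and Monz\'on, 2019).\footnote{Other remedies make the horizon fail to be common knowledge (Neyman, 1999), or rely on an intermediary who holds forfeitable deposits (Salizzoni et al., 2026). We use neither.} However, a typical player has only half of the population behind her. The known equilibria therefore need a rate of return $r$ of about 2, whereas provision is efficient as soon as $r>1$.

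In this paper we show that position uncertainty can sustain full contribution for every $r>1$. Each player's contribution is split into $k$ installments, and the order in which all installments fall due is drawn at random and kept hidden. The number of moves is common knowledge, and no payment is ever refunded. Neither ingredient is enough alone. With a known order, installments raise nothing. With one payment per player, a hidden order raises nothing when $r<2N/(N+1)$, where $N$ is the number of players.

As an illustration, think of a crowd-funding platform that collects each donation through several private requests, and reports only whether every request so far has been met. A donor who receives her final request knows that it is her final one. She does not know how far the other donors have got. There is a small chance that they have barely started, and then a refusal would cost her most of the public good. This small chance of a large loss is enough to support a small final payment.

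Our starting point is the group model of Anwar, Bruno and SenGupta (2022), in which groups of $n$ players move one after another and observe the total contribution of the $m$ preceding groups. Anwar, Bruno, Foucart and SenGupta (2024) show that, when $m>1$ or $n>1$, full contribution is an equilibrium of that model if $r\geq 2N/(N-n(m+1)+2)$. This bound is never below 2. We keep their groups and their linear payoffs, let each group move several times, and later drop both symmetry and linearity.

We obtain three sets of results. (i) In the linear game with at least two groups of size $n$ and $k$ turns per group, full contribution can be sustained if
\[
r\geq \frac{N(k+1)}{Nk-n+2},
\]
a bound that tends to 1 as $k$ grows. Below the bound, no finite game with that number of turns and that group size raises anything, whatever its information structure (Theorem~\ref{thm:threshold}). If $n\geq2$ and players see only the total of the last $m$ turns, with $m$ at most the number of groups, one extra installment suffices (Theorem~\ref{thm:samples}). (ii) For any continuous payoffs that fall in one's own contribution and rise in those of others, finitely many installments reach every allocation that is \emph{unblocked}, in the sense that all contributors gain and no set of them does as well with smaller contributions (Theorem~\ref{thm:general}). (iii) If in addition spillovers are reciprocal, we give a necessary and sufficient condition for an allocation in which all contributors gain to be the certain outcome of an equilibrium of some finite game (Theorem~\ref{thm:char}).

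Our results connect two literatures. The first studies gradual contributions, following Schelling (1960). With a known order of moves, and with no jump in benefits when the project is completed, gradualism needs an infinite horizon and approaches efficiency only in the limit (Marx and Matthews, 2000; Lockwood and Thomas, 2002; Matthews, 2013).\footnote{See also Gale (2001) on monotone games and Pitchford and Snyder (2004) on hold-up. Martin and Schlag (2019) obtain a finite horizon by using $\varepsilon$-equilibria. Our equilibria are exact.} Our unblocked allocations are a strict version of Matthews's \emph{undercore}, which bounds what his infinite-horizon games can achieve. We reach them in a bounded number of moves, and we also reach some efficient allocations outside the core. The second literature asks what can be achieved by designing the order of moves and the information of the movers (Nishihara, 1997; Salcedo, 2017; Doval and Ely, 2020). There each player takes her action in a single step, which corresponds to $k=1$ here.

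Section 2 sets out the model. Section 3 contains the results, first for symmetric groups and then for asymmetric players, and Section 4 concludes. Proofs not given in the text are in the Appendix.

\section{The Model for Installments}

Let $I=\{1,\dots,N\}$, with $N\geq 2$, be the set of players. Player $i$ contributes $x_i\in[0,w_i]$, where $w_i>0$. We write $G=\sum_j x_j$ and $G_{-i}=G-x_i$. Payoffs are common knowledge. Throughout the paper, $u_i(x)$ is continuous, strictly decreasing in $x_i$ and nondecreasing in $x_j$ for $j\neq i$, and it is normalized so that $u_i(0)=0$. Contributing nothing is thus strictly dominant in the static game. In the \emph{linear game}, $w_i=1$ and
\[
u_i(x)=\frac{r}{N}\,G-x_i,\qquad 1<r<N .
\]

Our impossibility results apply to the following class of games. A \emph{protocol} is a finite extensive form game with perfect recall that starts with a move of Nature and then proceeds in turns. At each turn, Nature's move and the past actions determine which players are called and what each of them is privately told. The called players act simultaneously. Each action carries a nonnegative payment, known to the player who takes it, and total payments never exceed $w_i$. Payments are voluntary: at every information set some action carries no payment. They are also irreversible: if $X$ is the vector of total payments, Player $i$ receives $u_i(X)$. Protocols may therefore use mediators, messages, unequal installments, and an order of moves that responds to past play.

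If called players are told the number of the current turn, then nobody pays in any Nash equilibrium. Indeed, take the last turn at which a payment has positive probability. A player who may pay at that turn gains by paying nothing from that turn on.

Our positive results use much simpler games. Fix a target $x\neq0$ with set of contributors $J=\{i:x_i>0\}$, and a number $k\geq1$. A \emph{schedule} is a list of groups (subsets of $J$), one for each turn, in which every member of $J$ appears exactly $k$ times. Nature draws a schedule from a commonly known distribution and does not reveal it. At each of her turns, Player $i$ chooses between $C$, which pays $x_i/k$, and $D$, which pays nothing. She remembers her own earlier turns. As in Nishihara (1997), she is told only whether anybody has played $D$ at an earlier turn.\footnote{In particular she has no clock, as is usual in models of position uncertainty. We return to clocks in Section 4.} Consider the profile of play
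\[
\sigma_i^*(C)=
\begin{cases}
1, & \text{if nobody has played $D$,}\\
0, & \text{otherwise.}
\end{cases}
\]
We say that $x$ is \emph{sustained in $k$ installments} if, for some distribution of schedules and some beliefs $\mu^*$, the assessment $(\sigma^*,\mu^*)$ is a sequential equilibrium (Kreps and Wilson, 1982).

Let $Y^{ia}$ be the vector of total payments when the others follow $\sigma^*$ and Player $i$ plays $C$ at her first $a-1$ turns and $D$ afterwards. It depends on the schedule.

\begin{lemma}\label{lem:ic}
If $\E\,u_i(Y^{ia})\leq u_i(x)$ for all $i\in J$ and $1\leq a\leq k$, then $x$ is sustained in $k$ installments.
\end{lemma}

\begin{proof}
Take any beliefs consistent with $\sigma^*$. Once somebody has played $D$, the others never pay again, so $D$ is optimal. Now consider Player $i$'s $a$-th turn with no earlier $D$. This information set is reached with probability one, so her belief about the schedule is the prior. She learns nothing more while she plays $C$. A plan whose first $D$ comes at her turn $a'\geq a$ therefore yields at most $\E\,u_i(Y^{ia'})\leq u_i(x)$.
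\end{proof}

\section{Results}

Sections 3.1 and 3.2 concern the linear game with $b\geq2$ fixed groups of size $n=N/b$. Section 3.3 treats general payoffs.

\subsection{Symmetric groups with $k$ installments}

\begin{theorem}[The Threshold for $k$ Installments]\label{thm:threshold}
Consider the linear game with $N=bn$, $b\geq2$ and $n\geq1$. For $k\geq1$ put
\[
r_k=\frac{N(k+1)}{Nk-n+2}.
\]
\begin{enumerate}
\item[(i)] If $r\geq r_k$, then full contribution is sustained in $k$ installments, with each of the $b$ groups moving $k$ times.
\item[(ii)] Let $r<r_k$. Take any protocol in which, along every path of play, payments occur in at most $bk$ turns and at most $n$ players pay in each turn. Then in every Nash equilibrium, pure or mixed, nobody contributes.
\end{enumerate}
\end{theorem}

Since $r_k\to1$, full contribution is possible for every $r>1$. The least number of turns per group that achieves it is
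\[
\left\lceil \frac{N+r(n-2)}{N(r-1)}\right\rceil ,
\]
which is about $1/(r-1)$ when groups are small relative to $N$. With fewer turns, even partial cooperation is impossible.\footnote{Note that $r_1>2$ when $n\geq3$. The range $r\geq2$ stated in Theorem 1 of Anwar et al.\ (2022) is therefore too wide. The condition in Anwar et al.\ (2024) is consistent with part (ii).} The proof of part (i) is short, and we give it here.

\begin{proof}[Proof of part (i)]
Put $\beta=N/r-1$, so that $u_i$ is a positive multiple of $G_{-i}-\beta x_i$. Then $r\geq r_k$ if and only if $\beta\leq\beta_k$, where
\[
\beta_k=\frac{(N-1)k-n+1}{k+1}=N-1-\frac{N+n-2}{k+1}.
\]
Nature ranks the groups uniformly at random. With probability $1-q$ the groups move in \emph{rotation}, going through this ranking $k$ times. With probability $q$ they move in \emph{blocks}: the first group takes all of its $k$ turns, then the second, and so on. We set $q=0$ if $k=1$, and otherwise
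\[
q=\frac{N+n-2}{(k+1)(N-n)},
\]
which is at most 1 because $k\geq2$ and $N\geq 2n$.

Consider a player with $d=k+1-a$ installments still due, counting the current one. On average, $(N-n)/2$ players are ranked behind her group. The expected number of installments that other players owe at later turns is thus
\begin{equation}\label{eq:stake}
(1-q)\Big[(N-1)(d-1)+\frac{N-n}{2}\Big]+q\Big[(n-1)(d-1)+\frac{(N-n)k}{2}\Big]=\beta_k d .
\end{equation}
For $k=1$ the equality is immediate. For $k\geq2$, the coefficient of $d-1$ is $N-1-q(N-n)=\beta_k$, and the remaining term is $(N-n)(1+q(k-1))/2=\beta_k$. By stopping, the player changes the expectation of $G_{-i}-\beta x_i$ by $(\beta-\beta_k)d/k\leq0$. Lemma~\ref{lem:ic} applies.
\end{proof}

A rotation gives strong incentives at early turns and weak ones at the last turn, while blocks do the reverse. The mixture gives the same incentive per installment still due at every turn. Part (ii) rests on an accounting constraint: of any two payments, at most one comes after the other and can serve as its reward. This caps the total supply of incentives, and the schedule above uses all of it.

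\begin{example}
Let $N=100$, $n=5$ and $r=1.2$. With one turn per group, nothing can be raised unless $r\geq200/97$. Since $r_5=600/497>1.2>700/597=r_6$, five turns per group still raise nothing, and six raise the entire endowment.
\end{example}

\subsection{Symmetric groups with sample size $m$}

So far, a defection is reported to all later players. We now use the sampling rule of Anwar et al.\ (2022) instead. At turn $t$ the called players observe only $\zeta=(\zeta',\zeta'')$, where $\zeta'=\min\{m,t-1\}$ and $\zeta''$ is the number of $C$ actions in the preceding $\zeta'$ turns. Each player remembers her own earlier samples and actions.

\begin{theorem}[Samples with $n>1$]\label{thm:samples}
Consider the linear game with $b\geq2$, $n\geq2$, $1\leq m\leq b$ and $r\geq r_k$. Let each group move $k+1$ times, with installments of size $1/(k+1)$. The groups first move once each in a fixed order, and the remaining $bk$ turns are drawn as in the proof of Theorem~\ref{thm:threshold}(i). If players observe only their samples, there is a sequential equilibrium with full contribution.
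\end{theorem}

The opening round absorbs the turns at which a short sample would reveal a player's position. Punishment is credible for the reason identified by Anwar et al.\ (2022): a player who sees a defection knows that the rest of her group sees it too, so she cannot hide it from the next group.

\subsection{Asymmetric players}

We begin with linear payoffs $u_i=\alpha_iG-x_i$, where $0<\alpha_i<1$. Provision raises total surplus when $\sum_i\alpha_i>1$, which is the Samuelson condition. The next result gives its exact counterpart for $k$ voluntary payments.

\begin{proposition}[Asymmetric Returns]\label{prop:linear}
Let $u_i=\alpha_iG-x_i$ with $0<\alpha_i<1$. Some protocol in which each player pays at most $k$ times has a Nash equilibrium with $\E G>0$ if and only if
\[
\sum_{i\in I}\theta_i\geq1,\qquad\text{where}\quad\theta_i=\frac{k\alpha_i}{k+1-\alpha_i}.
\]
In that case, every feasible $x\neq0$ proportional to $(\theta_i)_{i\in I}$ is sustained in $k$ installments by placing the $Nk$ installments in uniformly random order.
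\end{proposition}

As $k$ grows, $\theta_i\to\alpha_i$. For $\alpha_i=r/N$ the condition reads $r\geq N(k+1)/(Nk+1)$. A purely random order therefore attains the best possible threshold.

We now drop linearity and use only the standing assumptions of Section 2. Call $x\neq0$ \emph{strictly individually rational} if $u_i(x)>0$ for every contributor $i$. Call such an $x$ \emph{unblocked} if, for every $y\leq x$ other than $0$ and $x$, some player with $y_i>0$ has $u_i(y)<u_i(x)$.

\begin{theorem}[General Payoffs]\label{thm:general}
Every unblocked profile is sustained in $k$ installments for all sufficiently large $k$.
\end{theorem}

Suppose, for instance, that $u_i(x)=U_i(w_i-x_i,G)-U_i(w_i,0)$. A \emph{Lindahl allocation} is a profile $x_i=\pi_iG^*$ with $G^*>0$, where the shares $\pi_i\geq0$ sum to one and, for each $i$, $G^*$ maximizes $U_i(w_i-\pi_iG,G)$ subject to $\pi_iG\leq w_i$.

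\begin{corollary}\label{cor:lindahl}
Under the standing assumptions, each of the following is sustained in finitely many installments:
\begin{enumerate}
\item[(i)] every strictly individually rational profile of the linear game;
\item[(ii)] every Lindahl allocation, if each $U_i$ is strictly quasi-concave and strictly increasing in $G$.
\end{enumerate}
\end{corollary}

Being unblocked is sufficient but not necessary. For a large class of payoffs we can give the exact condition. Say that spillovers are \emph{reciprocal} if there is a continuously differentiable function $W$ with $W(0)=0$ and $u_i=\partial W/\partial x_i$ for all $i$. For smooth payoffs this means $\partial u_i/\partial x_j=\partial u_j/\partial x_i$. The class contains $u_i=f(G)-c_i(x_i)$, with
\[
W(x)=\int_0^{G}f(s)\,ds-\sum_i\int_0^{x_i}c_i(s)\,ds ,
\]
and no concavity or convexity is required. Multiplying $u_i$ by a positive constant does not change the game, so $u_i=v_if(G)-c_i(x_i)$ with $v_i>0$ is covered too. So are overlapping groups $S$ with their own public goods, where $u_i=\sum_{S\ni i}f_S(\sum_{j\in S}x_j)-c_i(x_i)$.

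\begin{theorem}[Characterization under Reciprocal Spillovers]\label{thm:char}
Let spillovers be reciprocal and let $x$ be strictly individually rational. The following are equivalent.
\begin{enumerate}
\item[(a)] Some Nash equilibrium of some protocol yields $x$ with probability one.
\item[(b)] For every $z$ with $0\leq z\leq x$ and $z\neq0$,
\begin{equation}\label{eq:char}
\sum_{i}z_i\,u_i(x)>W(z).
\end{equation}
\item[(c)] $x$ is sustained in $k$ installments for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

To interpret \eqref{eq:char}, note that $W(z)=\sum_iz_i\int_0^1u_i(tz)\,dt$. A smaller plan $z$ blocks $x$ if its contributors like the end point $z$ at least as much as $x$. Under position uncertainty, $z$ rules out $x$ only if its contributors, weighted by their contributions, do at least as well \emph{on average along the way} from $0$ to $z$.

\begin{example}
Let $N=3$ and $w_i=1$, with $u_i=G_{-i}-x_i^2$ for $i=1,2$ and $u_3=G_{-3}-2x_3$. The profile $x=(1,1,\frac29)$ maximizes the sum of payoffs and gives $u(x)=(\frac29,\frac29,\frac{14}{9})$. It lies outside the core, since Players 1 and 2 each get $\frac14$ from $(\frac12,\frac12,0)$. Here
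\[
W(z)=z_1z_2+(z_1+z_2)z_3-\tfrac13(z_1^3+z_2^3)-z_3^2 .
\]
Putting $t=(z_1+z_2)/2\in[0,1]$, we have
\[
W(z)-\sum_iz_iu_i(x)\leq t\big(t-\tfrac23t^2-\tfrac49\big)+2\big(t-\tfrac79\big)z_3-z_3^2\leq t\big(\tfrac38-\tfrac49+\tfrac4{81}\big).
\]
The last expression is negative if $t>0$, and the middle one is negative if $t=0<z_3$. Hence $x$ is sustained in finitely many installments. By contrast, in the infinite-horizon games of Matthews (2013), an efficient profile can be approximated only if it is in the core.
\end{example}

\section{Remarks}

We set out to learn how much of the free-rider problem position uncertainty can solve. In the linear game, the familiar requirement that $r$ be about 2 comes from having each player pay only once. With $k$ payments it becomes roughly $1+1/k$, and no information structure does better. For general payoffs, finitely many installments reach every unblocked allocation exactly. These are existence results under complete information about payoffs, and universal defection always remains an equilibrium.

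One may worry that a player with a clock could infer her position from the dates of her turns. When $r>r_k$, the schedule of Theorem~\ref{thm:threshold} withstands this if the start is delayed at random, a device used by Jakobsen, S{\o}rensen and Conitzer (2016). Draw an integer $T$ with probability proportional to $\rho^{|T|}$, where $0<\rho<1$. The group ranked $\ell$ takes its $a$-th turn at date $T+o+(a-1)b$, where $o=\ell$ in a rotation and $o=\ell kb$ in blocks. A player's dates reveal only $T+o$, so her posterior probability of each schedule is at least $\rho^{kb^2}$ times the prior. By \eqref{eq:stake}, contributing remains optimal whenever $\rho^{kb^2}\beta_k\geq\beta$, which holds for $\rho$ near 1. The number of moves is unchanged, although there are now infinitely many possible dates.

We leave two questions open. The first is to find an explicit necessary and sufficient condition when spillovers are not reciprocal. The second is to find the least number of installments for nonlinear payoffs.

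\newpage
\section*{References}
\begin{enumerate}
\item Anwar, C. M. S., Bruno, J., Foucart, R., \& SenGupta, S. (2024). Efficient public good provision between and within groups. arXiv:2303.10514, version of December 2024.
\item Anwar, C. M. S., Bruno, J., \& SenGupta, S. (2022). A group public goods game with position uncertainty. arXiv:2210.08328.
\item Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59(4), 1175--1187.
\item Doval, L., \& Ely, J. C. (2020). Sequential information design. \emph{Econometrica}, 88(6), 2575--2608.
\item Gale, D. (2001). Monotone games with positive spillovers. \emph{Games and Economic Behavior}, 37(2), 295--320.
\item Gallice, A., \& Monz\'on, I. (2019). Co-operation in social dilemmas through position uncertainty. \emph{Economic Journal}, 129(621), 2137--2154.
\item Hendon, E., Jacobsen, H. J., \& Sloth, B. (1996). The one-shot-deviation principle for sequential rationality. \emph{Games and Economic Behavior}, 12(2), 274--282.
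\item Jakobsen, S. K., S{\o}rensen, T. B., \& Conitzer, V. (2016). Timeability of extensive-form games. \emph{Innovations in Theoretical Computer Science}. arXiv:1502.03430.
\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50(4), 863--894.
\item Lockwood, B., \& Thomas, J. P. (2002). Gradualism and irreversibility. \emph{Review of Economic Studies}, 69(2), 339--356.
\item Martin, S., \& Schlag, K. H. (2019). Split it up to create incentives: Investment, public goods and crossing the river. Working paper, University of Vienna.
\item Marx, L. M., \& Matthews, S. A. (2000). Dynamic voluntary contribution to a public project. \emph{Review of Economic Studies}, 67(2), 327--358.
\item Matthews, S. A. (2013). Achievable outcomes of dynamic contribution games. \emph{Theoretical Economics}, 8(2), 365--403.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 58--73.
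\item Neyman, A. (1999). Cooperation in repeated games when the number of stages is not commonly known. \emph{Econometrica}, 67(1), 45--64.
\item Nishihara, K. (1997). A resolution of $N$-person prisoners' dilemma. \emph{Economic Theory}, 10(3), 531--540.
\item Pitchford, R., \& Snyder, C. M. (2004). A solution to the hold-up problem involving gradual investment. \emph{Journal of Economic Theory}, 114(1), 88--103.
\item Queyranne, M. (1993). Structure of a simple scheduling polyhedron. \emph{Mathematical Programming}, 58, 263--285.
\item Salcedo, B. (2017). Interdependent choices. Working paper.
\item Salizzoni, G., Mergoni Cecchelli, D., Plumb, E., Kamgarpour, M., \& Ashkenazi-Golan, G. (2026). Refundable deposits: How to restore cooperation in finitely repeated games. arXiv:2608.27536.
\item Schelling, T. C. (1960). \emph{The Strategy of Conflict}. Harvard University Press.
\item Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. \emph{Operations Research}, 23(2), 283--298.
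\end{enumerate}

\newpage
\section{Appendix: Proofs}

All of our impossibility results use one family of deviations. Fix a protocol and a Nash equilibrium. Let $p_{it}$ be Player $i$'s payment at turn $t$, and put $X_i=\sum_tp_{it}$, $g_t=\sum_ip_{it}$ and $G=\sum_iX_i$. For $s>0$, on the event $X_i\geq s$, let $\tau_i(s)$ be the first turn at which $i$'s cumulative payment is at least $s$. Let $Z^i(s)$ be the profile in which $i$ contributes what she paid before that turn, and every other player contributes what he paid up to and including that turn.

\begin{lemma}\label{lem:stop}
For all $i$ and all $s>0$,
\[
\E\Big[\mathbf 1\{X_i\geq s\}\big(u_i(X)-u_i(Z^i(s))\big)\Big]\geq0 .
\]
\end{lemma}

\begin{proof}
Let Player $i$ follow her equilibrium strategy until it selects an action that would bring her cumulative payment to $s$ or more, and let her pay nothing from that turn on. This is feasible because she has perfect recall and payments are voluntary. Fix the realizations of Nature's move and of all randomizations. If $X_i<s$, play is unchanged. Otherwise play is unchanged before turn $\tau_i(s)$, and so are the simultaneous actions of the others at that turn. Later payments by others can only help her, so she obtains at least $u_i(Z^i(s))$. The deviation is not profitable, which gives the inequality.
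\end{proof}

The next lemma adds up these constraints. The quadratic identities in its proof are familiar from single-machine scheduling (Queyranne, 1993).

\begin{lemma}\label{lem:quad}
If each $u_i$ is a positive multiple of $G_{-i}-\beta_ix_i$, then
\begin{equation}\label{eq:quad}
\E\,G^2\geq\E\Big[\sum_i(1+\beta_i)X_i^2+\sum_t\Big(g_t^2+\sum_i(\beta_i-1)p_{it}^2\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Put $L_{it}=\sum_{j\neq i}\sum_{t'>t}p_{jt'}$ and $R_{it}=\sum_{t'\geq t}p_{it'}$. If $\tau_i(s)=t$, then $u_i(X)-u_i(Z^i(s))$ is a fixed positive multiple of $L_{it}-\beta_iR_{it}$. The set of $s$ with $\tau_i(s)=t$ is an interval of length $p_{it}$. Integrating Lemma~\ref{lem:stop} over $s$ gives
\[
\E\sum_tp_{it}(L_{it}-\beta_iR_{it})\geq0\qquad\text{for each }i.
\]
Along every path of play,
\[
2\sum_tp_{it}R_{it}=X_i^2+\sum_tp_{it}^2,
\qquad
2\sum_{i,t}p_{it}L_{it}=G^2-\sum_iX_i^2-\sum_t\Big(g_t^2-\sum_ip_{it}^2\Big).
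\]
The second identity holds because both sides equal the sum of $p_{it}p_{jt'}$ over all $i\neq j$ and $t\neq t'$. Summing the inequalities over $i$ and substituting gives \eqref{eq:quad}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:threshold}(ii).}

Here $\beta_i=\beta=N/r-1>\beta_k$. We claim that at every turn
\[
g_t^2+(\beta-1)\sum_ip_{it}^2\geq\frac{n+\beta-1}{n}\,g_t^2 .
\]
If $n=1$, this is an equality. If $n\geq2$, then $\beta>\beta_k\geq\beta_1=(N-n)/2\geq1$, and $\sum_ip_{it}^2\geq g_t^2/n$ because at most $n$ players pay. This proves the claim.

The Cauchy--Schwarz inequality also gives $\sum_tg_t^2\geq G^2/(bk)$ and $\sum_iX_i^2\geq G^2/N$. Since $n+\beta-1>0$, inequality \eqref{eq:quad} implies
\[
0\leq\Big(1-\frac{1+\beta}{N}-\frac{n+\beta-1}{Nk}\Big)\E\,G^2=\frac{(k+1)(\beta_k-\beta)}{Nk}\,\E\,G^2 .
\]
The coefficient is negative, so $G=0$ with probability one. \hfill\qedsymbol

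\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:samples}.}

Call a sample \emph{full} if $\zeta''=n\zeta'$. An information set of a player is \emph{spoiled} if some sample she has seen, now or earlier, is not full. It is \emph{clean} if all of her samples are full and she has always played $C$. Otherwise it is \emph{residual}. We prescribe $C$ at clean sets and $D$ at spoiled sets.

To complete the assessment, fix $\varepsilon\in(0,\frac12)$ and let the prescribed actions be played with probability $1-\varepsilon$. Assign to each residual set a separate agent, who shares its owner's payoff and chooses a probability of $C$ in $[\varepsilon,1-\varepsilon]$. Payoffs are affine in each agent's choice, so the game among these agents has a Nash equilibrium. This yields a completely mixed profile, with beliefs given by Bayes' rule. Let $(\sigma,\mu)$ be a limit point of these assessments as $\varepsilon\to0$. It is consistent and plays the prescribed actions. An action that is strictly inferior at a residual set under $(\sigma,\mu)$ is also strictly inferior for small $\varepsilon$ along the convergent sequence, so it has probability zero under $\sigma$.

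In a finite game with perfect recall, a consistent assessment is a sequential equilibrium if no player gains by changing her action at a single information set (Hendon, Jacobsen and Sloth, 1996). It remains to check this for a Player $i$ at spoiled and clean sets. Observe that if anybody plays $D$ at some turn, then every member of the next group is at a spoiled set. Since $n\geq2$, one of them is not $i$ and plays $D$. By induction, all later samples fail to be full and nobody other than $i$ ever pays again, whatever $i$ does.

At a spoiled set, the other members of $i$'s group have seen the same samples, so they play $D$ at the current turn. Her action then has no effect on anybody else's payments, and $D$ is optimal.

On the path of play, the samples in the opening round are determined by the fixed order. All later samples equal $(m,mn)$, because $m\leq b$. Hence every clean set is reached with probability one, and there the player believes that nobody has defected and holds the prior belief about the schedule. Suppose she has $d$ installments still due. If she plays $D$, all payments stop after the current turn. For $d\leq k$, the expected number of installments of others that are lost is $\beta_kd$, by \eqref{eq:stake}. In the opening round $d=k+1$, and the number lost is at least $(N-1)k\geq\beta_k(k+1)$. Since $\beta\leq\beta_k$, playing $C$ is optimal in both cases. \hfill\qedsymbol

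\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:linear}.}

Put $\beta_i=1/\alpha_i-1$, so that $u_i=\alpha_i(G_{-i}-\beta_ix_i)$ and $1/\theta_i=1+\beta_i(1+1/k)$. If each player pays at most $k$ times, then $\sum_tp_{it}^2\geq X_i^2/k$. Also $g_t^2\geq\sum_ip_{it}^2$. By \eqref{eq:quad} and the Cauchy--Schwarz inequality,
\[
\E\,G^2\geq\E\sum_i\frac{X_i^2}{\theta_i}\geq\frac{\E\,G^2}{\sum_i\theta_i}.
\]
So $\E G>0$ requires $\sum_i\theta_i\geq1$.

Conversely, let $\sum_i\theta_i\geq1$ and $x_i=\kappa\theta_i$ with $\kappa>0$. Label the $Nk$ installments and order them uniformly at random. Player $i$'s turns divide the schedule into $k+1$ gaps, and each installment of another player is equally likely to fall in any of them. At a turn with $d$ installments still due, the others therefore owe $dG_{-i}/(k+1)$ in expectation. Lemma~\ref{lem:ic} applies if this is at least $\beta_ix_id/k$, that is, if $G\geq x_i/\theta_i=\kappa$. This holds because $G=\kappa\sum_i\theta_i$. \hfill\qedsymbol

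\bigskip
The remaining constructions use schedules with one player per turn, so that $Y^{ia}$ is the vector of payments made before Player $i$'s $a$-th turn. For a strictly individually rational $x$, put
\[
\Delta_i(y)=u_i(y)-u_i(x),\qquad\gamma=\min_{i\in J}u_i(x)>0 .
\]
Let $\varepsilon_k$ be the maximum of $|u_i(y)-u_i(y')|$ over $i\in J$ and over profiles $y,y'\leq x$ that differ only in coordinate $i$, and there by at most $x_i/k$. By uniform continuity, $\varepsilon_k\to0$.

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:general}.}

Let $M>0$ bound every $\Delta_i$ from above, and put $\gamma'=\gamma/(2|J|)$. By continuity and monotonicity there is $\delta\in(0,1)$ such that $\Delta_i(y)\leq\gamma'$ whenever $i\in J$, $y\leq x$ and $y_i\geq(1-\delta)x_i$. Call a player's $a$-th turn \emph{late} if $(a-1)/k\geq1-\delta$, and \emph{early} otherwise. Take $k\geq2/\delta$.

\medskip
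\noindent 1. \emph{A lottery for late turns.} Draw a leader uniformly from $J$. She takes all of her $k$ turns first, and the others follow in any order. If $i$ is the leader, then $u_i(Y^{ia})\leq0$, so $\Delta_i(Y^{ia})\leq-\gamma$. At a late turn, therefore,
\[
\E\,\Delta_i(Y^{ia})\leq-\gamma/|J|+\gamma'=-\gamma'.
\]
At an early turn the expectation is at most $M$.

\medskip
\noindent 2. \emph{A schedule for early turns.} For $0\neq y\leq x$, let $h(y)=\min\{\Delta_i(y):y_i>0\}$. Then $h(x)=0$, and $h(y)<0$ for $y\neq x$ because $x$ is unblocked. We claim that there is $c>0$ such that $h\leq-c$ on
\[
K=\{y:\ 0\neq y\leq x,\ \ y_i\leq(1-\delta/2)x_i\text{ for some }i\in J\}.
\]
If not, there is a sequence $y^\ell\in K$ with $h(y^\ell)\to0$ that converges to some $y\neq x$. If $y\neq0$, then $\Delta_i(y)\geq0$ for every $i$ with $y_i>0$, contrary to $x$ being unblocked. If $y=0$, then $\Delta_i(y^\ell)\to-u_i(x)\leq-\gamma$ for every $i\in J$, contrary to $h(y^\ell)\to0$. This proves the claim. Note that $c$ does not depend on $k$.

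Now build a schedule backwards, starting from $y=x$. Give the last unassigned turn to a player $i$ who attains the minimum in $h(y)$, reduce $y_i$ by $x_i/k$, and repeat until $y=0$. Each member of $J$ receives $k$ turns. If $y$ is the profile just after Player $i$'s $a$-th turn, then $\Delta_i(Y^{ia})\leq h(y)+\varepsilon_k$. This is at most $\varepsilon_k$ at every turn. At an early turn $y_i/x_i=a/k<1-\delta/2$, so $y\in K$ and the bound is at most $-c+\varepsilon_k$.

\medskip
\noindent 3. \emph{Mixing.} Use the lottery with probability $q=c/(2(M+c))$, and the schedule otherwise. Then
\[
\E\,\Delta_i(Y^{ia})\leq
\begin{cases}
qM-(1-q)c+\varepsilon_k=-c/2+\varepsilon_k, & \text{at early turns,}\\
-q\gamma'+\varepsilon_k, & \text{at late turns.}
\end{cases}
\]
Both bounds are negative for all large $k$, and Lemma~\ref{lem:ic} applies. \hfill\qedsymbol

\bigskip
\noindent{\bf Proof of Corollary~\ref{cor:lindahl}.}

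In both cases $u_i(tx)<u_i(x)$ for all $i\in J$ and $t\in[0,1)$. In (i) this holds because $u_i(tx)=tu_i(x)$. In (ii) it holds because strict quasi-concavity makes $G^*$ the unique maximizer. Taking $t=0$ shows that $x$ is strictly individually rational.

Let $y\leq x$ with $y\notin\{0,x\}$, and let $i\in J$ attain $t=\max_{j\in J}y_j/x_j>0$. Then $y\leq tx$ and $y_i=tx_i$, so $u_i(y)\leq u_i(tx)\leq u_i(x)$. If $t<1$, the second inequality is strict. If $t=1$, the first is strict, because $y\neq x$ and $u_i$ is strictly increasing in the contributions of others. So $x$ is unblocked, and Theorem~\ref{thm:general} applies. \hfill\qedsymbol

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:char}.}

A sequential equilibrium is a Nash equilibrium, so (c) implies (a).

\medskip
\noindent\emph{(a) implies (b).} Along an equilibrium path of play, list the payments in chronological order, breaking ties within a turn by the players' indices. Raising one coordinate at a time in this order traces a continuous staircase from $0$ to $x$. For $0<s\leq x_i$, let $y^i(s)$ be the first point of the staircase whose $i$-th coordinate is $s$.

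In the profile $Z^i(s)$, Player $i$ contributes strictly less than $s$, and everybody else contributes at least as much as in $y^i(s)$. Thus $u_i(Z^i(s))>u_i(y^i(s))$, and Lemma~\ref{lem:stop} gives $u_i(x)>\E\,u_i(y^i(s))$ for all $s\in(0,x_i]$. Let $0\neq z\leq x$, and let $\wedge$ denote the coordinatewise minimum. Then
\[
\sum_iz_iu_i(x)>\E\sum_i\int_0^{z_i}u_i\big(y^i(s)\big)\,ds\geq\E\sum_i\int_0^{z_i}u_i\big(y^i(s)\wedge z\big)\,ds .
\]
The second inequality holds because, for $s\leq z_i$, truncation at $z$ lowers only the contributions of others. The truncated staircase runs from $0$ to $z$, and the last sum is the line integral of $\nabla W$ along it. It equals $W(z)$ on every path of play, which proves \eqref{eq:char}.

\medskip
\noindent\emph{(b) implies (c).} The argument adapts the separation method for reduced-form auctions (Border, 1991), together with ironing (Sidney, 1975; Myerson, 1981).

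\medskip
\noindent 1. \emph{A uniform margin.} Write $|z|=\sum_iz_i$. The ratio $\big(\sum_iz_iu_i(x)-W(z)\big)/|z|$ is continuous and positive for $0\neq z\leq x$. Its lower limit as $z\to0$ is at least $\gamma$, because $W(0)=0$ and $\nabla W(0)=u(0)=0$. So it is bounded below by some $\eta>0$. Take any $k$ with $\varepsilon_k\leq\eta$, and put
\[
e_{ia}=\frac{x_i}{k}\,\Delta_i(Y^{ia}),
\]
which depends on the schedule.

Since $u_i=\partial W/\partial x_i$, Player $i$'s $a$-th payment changes $W$ by at least $(x_i/k)\big(u_i(Y^{ia})-\varepsilon_k\big)$. Let $P$ be any initial segment of any schedule, and let $z$ be the vector of payments made during $P$. Summing over $P$ gives
\begin{equation}\label{eq:prefix}
\sum_{(i,a)\in P}e_{ia}\leq W(z)+\varepsilon_k|z|-\sum_iz_iu_i(x)\leq(\varepsilon_k-\eta)|z|\leq0 .
\end{equation}

\noindent 2. \emph{Duality.} By Lemma~\ref{lem:ic}, we need a distribution of schedules with $\E\,e_{ia}\leq0$ for all $(i,a)$. There are finitely many schedules. By the minimax theorem, it suffices to find, for any weights $\lambda_{ia}\geq0$, one schedule with $\sum_{i,a}\lambda_{ia}e_{ia}\leq0$.

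\medskip
\noindent 3. \emph{Ironing.} Divide each player's turns $1,\dots,k$ into consecutive runs, as follows. The first run is an initial segment on which the average of $\lambda_{ia}$ is largest. Remove it and repeat. Let $\bar\lambda_{ia}$ be the average weight of the run that contains $(i,a)$. By construction, $\bar\lambda_{ia}$ is nonincreasing in $a$. Moreover, within a run $\{a_0,\dots,a_1\}$ the partial sums
\[
S_a=\sum_{a'=a_0}^{a}(\lambda_{ia'}-\bar\lambda_{ia'})
\]
satisfy $S_a\leq0$ and $S_{a_1}=0$.

Arrange the runs of all players in nonincreasing order of average weight, keeping each player's runs in their natural order, and play each run without interruption. This defines a schedule. During a run of Player $i$ only her own contribution rises, so $e_{ia}\geq e_{i,a+1}$ within the run. Summation by parts gives
\[
\sum_{a=a_0}^{a_1}(\lambda_{ia}-\bar\lambda_{ia})e_{ia}=\sum_{a=a_0}^{a_1-1}S_a\,(e_{ia}-e_{i,a+1})\leq0 .
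\]
Hence $\sum_{i,a}\lambda_{ia}e_{ia}\leq\sum_{i,a}\bar\lambda_{ia}e_{ia}$.

Finally, the weights $\bar\lambda_{ia}$ are nonnegative and nonincreasing along the schedule. So $\sum_{i,a}\bar\lambda_{ia}e_{ia}$ is a nonnegative combination of sums of $e_{ia}$ over initial segments, and each of these is nonpositive by \eqref{eq:prefix}. This proves (c). \hfill\qedsymbol

\end{document}
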